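\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal{M}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\smp}{\mathcal{N}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\Nx}{\mathsf{N}}
\newcommand{\tp}{\mathrm{tp}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Determinisation in Distribution: From Linear Time Properties of Parametric Markov Chains to Succinct Reachability and Back}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that the probability of an LTL formula in a parametric Markov chain equals, at every graph-preserving evaluation, a reachability probability in a parametric Markov chain of singly exponential size.
For state space $S$ and $k$ temporal subformulas, the new chain has $O(k4^k|S|^2)$ states and the same parameters.
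With a B\"uchi objective and $(2^k|S|)^{O(1)}$ states, equality holds at all well-defined evaluations.
We also prove a converse.
Consider the graph-preserving evaluations of a strongly connected chain that has distinct labels and is not a cycle.
There, LTL formulas and polynomial-space sampling procedures define the same probability functions, with polynomial-time translations in both directions.
In particular, every nondeterministic B\"uchi automaton can be turned in polynomial time into an LTL formula with the same probability function on such a chain.
For arbitrary chains and evaluations, the converse holds on an auxiliary chain of linear size.
\end{abstract}

\section{Introduction}

Probabilistic model checking computes how likely a system is to meet its specification.
When some transition probabilities are unknown, or are still to be chosen, the system is modelled as a parametric Markov chain (PMC).
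The answer is then a function of the parameters, called the \emph{solution function}, and parameter synthesis asks where this function meets a bound.

The main synthesis techniques are designed for reachability.
They include state elimination~\cite{Daws,HHZ}, parameter lifting~\cite{Lifting} and convex optimisation; see the survey~\cite{Survey}.
A formula of linear time temporal logic (LTL) is brought within their reach by a product with a deterministic automaton.
This preserves the solution function, but the automaton can be doubly exponential in the formula~\cite{KV}.

Li, Liu, Turrini, Hahn and Zhang~\cite{Source} avoid determinisation by using \emph{fully partitioned} B\"uchi automata, and obtain an equation system of singly exponential size.
Their product is in general not a Markov chain, since the weights leaving a vertex can sum to more than one.
They pass the system to an SMT solver, which their experiments identify as a bottleneck.
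So the known reductions give either a Markov chain of doubly exponential size or an equation system of singly exponential size.

In this paper, we obtain a Markov chain of singly exponential size.
The product with a deterministic automaton decides the formula on each trajectory, whereas synthesis only needs a random bit with the correct distribution.
We produce this bit by a \emph{sampler}, a finite-state procedure that draws transitions of the chain without knowing their probabilities.
Let $S$ be the state space and $k$ the number of temporal subformulas.
Our results are as follows.
\begin{enumerate}
\item
On graph-preserving evaluations, the solution function of an LTL formula is a reachability function of a PMC with $O(k4^k|S|^2)$ states (Theorem~\ref{thm:main} and Corollary~\ref{cor:ltl}).
A B\"uchi objective and $(2^k|S|)^{O(1)}$ states cover all well-defined evaluations (Theorem~\ref{thm:all}).
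\item
If the chain is strongly connected, a deterministic finite automaton with $O(k4^k|S|^2)$ states has the same probability as the formula at all graph-preserving evaluations (Corollary~\ref{cor:dfa}).
Its language is in general different.
\item
The reduction can be inverted.
Suppose that the chain is strongly connected, is not a cycle and has distinct labels.
On graph-preserving evaluations, LTL formulas, polynomial-space samplers, and certain fractions of polynomials with nonnegative coefficients translate into each other in polynomial time (Theorem~\ref{thm:equiv}).
B\"uchi automata then translate into LTL in polynomial time as well, although LTL cannot express all their languages (Corollary~\ref{cor:nba}).
For arbitrary chains and evaluations, the converse uses an auxiliary chain (Theorem~\ref{thm:general}).
\end{enumerate}
We also show that samplers need $2^{k-1}$ states in the worst case, and that on general chains no product with a deterministic automaton achieves the first result.

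\paragraph{Related Work.}
For chains without parameters, singly exponential LTL model checking is due to Courcoubetis and Yannakakis~\cite{CY}.
Couvreur, Saheb and Sutre~\cite{CSS} use separated automata, which go back to Carton and Michel~\cite{CM}, and Baier et al.~\cite{BKKMW} treat all unambiguous automata.
These methods solve equation systems, and the refined chains of~\cite{CY} have the solutions of such systems in their transition probabilities.
Our transition probabilities are only constants and sums of the given ones.
Polynomial inequalities can be encoded as reachability thresholds~\cite{Chonev,JKPW}, but this encoding shifts and rescales the function.

Samplers are finite-state Bernoulli factories in the sense of Mossel and Peres~\cite{MP}; see~\cite{PLS} for several variables.
Mossel and Peres characterise the functions of one coin that finite automata can simulate, and show that repeating a block experiment suffices.
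Our converse is a succinct version of their block simulation, in which a short LTL formula recognises exponentially long blocks.
It uses the encoding of computations of Sistla and Clarke~\cite{SC}, and polynomials with coefficients computable in polynomial space as in~\cite{KP}.

One step of our reduction samples the stationary distribution of an unknown chain exactly, which is known to be possible~\cite{AGT,LW,PW}.
We give a procedure whose states are easy to count.
It is based on pairwise comparisons, and the three-element case of its selection rule appears in~\cite{FKT}.

\section{Preliminaries}

\paragraph{Graphs and Markov Chains.}
Graphs are finite and directed, and every vertex has a successor.
A \emph{BSCC} is a strongly connected component that no edge leaves.
A stochastic matrix $P$ on $S$ is \emph{positive on} $G=(S,E)$ if its support $\{(s,t)\mid P(s,t)>0\}$ is exactly $E$.
We write $\Pr^P_s$ for the law of the trajectory $s_0s_1\dots$ with $s_0=s$, and $P(\gamma)$ for the product of the transition probabilities along a finite path $\gamma$.
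An \emph{excursion} from $r$ is a path of positive length from $r$ to $r$ with no other visit to $r$.
If $r$ lies in a BSCC, a trajectory from $r$ almost surely splits into independent, identically distributed excursions.

Let $P$ be irreducible with stationary distribution $\pi$.
We use two facts.
\begin{description}
\item[(F1)] Starting from $t$, the expected number of visits to $s$ before the first return to $t$, counting time $0$, is $\pi(s)/\pi(t)$~\cite[Sect.~1.7]{Norris}.
\item[(F2)] For $a\ne b$, let $h(a,b)$ be the probability that an excursion from $a$ visits $b$. Then $\pi(a)h(a,b)=\pi(b)h(b,a)$.
\end{description}
The second follows from the first, because an excursion from $a$ visits $b$ on average $h(a,b)/h(b,a)$ times.

\paragraph{Fully Partitioned Automata.}
A generalised B\"uchi automaton $\aut$ has an alphabet $\Sigma$, states $Q$, initial states $Q_0$, transitions in $Q\times\Sigma\times Q$, and a list of sets $F_i$ of transitions.
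A run is accepting if it uses each $F_i$ infinitely often.
Let $\lang(\aut^q)$ be the set of words with an accepting run from $q$.
We call $\aut$ \emph{fully partitioned} if
\begin{itemize}
\item every $w\in\Sigma^\omega$ lies in $\lang(\aut^q)$ for exactly one state $q$, its \emph{type} $\tp(w)$; and
\item every state $q$ has, for each $a\in\Sigma$, exactly one $a$-predecessor $\delta(a,q)$.
\end{itemize}
Then $w\in\lang(\aut)$ if and only if $\tp(w)\in Q_0$, and
\begin{equation}\label{eq:type}
\tp(aw)=\delta(a,\tp(w)).
\end{equation}
The accepting run on $w$ is the sequence of the types of the suffixes of $w$.

\paragraph{Space Complexity.}
Graph reachability is decidable in deterministic space $O(\log^2 n)$ by Savitch's theorem.
Both reachability and non-reachability are in nondeterministic logarithmic space~\cite{Imm,Sze}.
The bits of the determinant of an integer matrix are computable in space polylogarithmic in the length of the input~\cite{Berkowitz,Borodin}.
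Hence reachability and determinant bits need only polynomial space on exponentially long inputs whose bits are computable in polynomial space.

\section{Parametric Markov Chains, LTL and Samplers}

\subsection{Parametric Markov Chains}

\begin{definition}
A \emph{PMC} $\mc=(S,L,\bar s,V,\mathbf P)$ consists of a finite state set $S$, a labelling $L\colon S\to\Sigma$, an initial state $\bar s$, parameters $V$, and an $S\times S$ matrix $\mathbf P$ of rational functions over $V$.
Its graph $G=(S,E)$ has an edge for each entry that is not the zero function.
\end{definition}
An evaluation $\upsilon\colon V\to\mathbb R$ is \emph{well-defined} if it turns $\mathbf P$ into a stochastic matrix.
It is \emph{graph-preserving} if this matrix is also positive on $G$.
Graph preservation is assumed throughout~\cite{Source}.
Our constructions use only $G$, $L$ and $\bar s$, so we prove them correct for all matrices $P$ of the relevant kind.
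Interval Markov chains are thereby covered too.

\subsection{From LTL to Fully Partitioned Automata}

LTL formulas are built from atomic propositions with $\neg$, $\wedge$, $\X$ and $\Un$, and $\Sigma$ consists of the sets of propositions.
We use the usual abbreviations, including $\lozenge$ and $\square$.
Let $\phi$ have $k\ge1$ distinct subformulas of the form $\X\psi$ or $\psi\Un\chi$.

The tableau of~\cite{CGH} for $\X\phi$ has as its states the subsets of a set of at most $k+1$ formulas, one of which is $\X\phi$.
It is fully partitioned, and the type of a word contains $\X\psi$ exactly when the word satisfies $\psi$~\cite[Theorem~1, Corollaries~1 and~2]{Source}.
We make the states containing $\X\phi$ initial.
This gives a fully partitioned automaton $\aut_\phi$ for $\phi$ with at most $2^{k+1}$ states.
Its function $\delta$ and membership in its sets $F_i$ are computable in time polynomial in $|\phi|$.

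\subsection{Samplers}

\begin{definition}
A \emph{sampler} $\smp$ over $S$ has a finite set of \emph{control states}, one of them initial.
Each control state $z$ is of one of three kinds:
\begin{itemize}
\item a \emph{halting} state, which has an output;
\item a \emph{coin} state, which has two successors;
\item a \emph{query} state, which has a state $s(z)\in S$ and a successor $z\cdot t$ for each $t\in S$.
\end{itemize}
A stochastic matrix $P$ turns $\smp$ into a Markov chain.
Halting states are absorbing, coin states choose each successor with probability $\frac12$, and a query state $z$ draws $t$ with probability $P(s(z),t)$ and moves to $z\cdot t$.
\end{definition}
The \emph{value} of $\smp$ at $P$ is the probability that it outputs $1$.
A \emph{B\"uchi sampler} instead has a set of accepting control states, and its value is the probability of visiting this set infinitely often.

Using $\mathbf P$ in place of $P$ gives a PMC $\smp[\mc]$ with the parameters of $\mc$.
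Each of its entries is $0$, $\frac12$, $1$, or a sum of entries from one row of $\mathbf P$.
Evaluations that are well-defined or graph-preserving for $\mc$ remain so for $\smp[\mc]$.
We describe samplers by programs, so a control state is a program location together with the values of the variables.

A \emph{succinct description} consists of a number $n$ in unary and a deterministic Turing machine that always halts and uses at most $n$ work cells.
A \emph{succinct sampler} has $n$-bit strings as control states.
Its machine computes the initial control state and, for each control state, its kind, output, queried state and successors.
For a B\"uchi sampler it also decides acceptance.

\section{From LTL to Reachability}\label{sec:reduction}

Fix $G$, $L$, $\bar s$ and a fully partitioned automaton $\aut$ with $m\ge2$ states.
Let $P$ be positive on $G$, and put $\tau_j=\tp(L(s_j)L(s_{j+1})\dots)$.
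Our aim is to sample $\tau_0$.
By~\eqref{eq:type}, $\tau_j=\delta(L(s_j),\tau_{j+1})$, so types are easy to compute backwards.
Two difficulties remain: queries move the chain forwards, and an infinite trajectory has no last position at which to start.

\subsection{Running the Chain Backwards}

For a state $t$ of an irreducible chain, the procedure $\mathrm{Pred}(t)$ simulates the chain from $t$ until it returns to $t$, and outputs the state from which the last transition was taken.
It stores only $t$ and the current state.

\begin{lemma}\label{lem:pred}
Let $P'$ be irreducible with stationary distribution $\pi$, and let $\gamma=t_0\dots t_j$ be a path.
Successive calls of $\mathrm{Pred}$, starting from $t_j$, return $t_{j-1},\dots,t_0$ with probability $P'(\gamma)\,\pi(t_0)/\pi(t_j)$.
\end{lemma}
\begin{proof}
At each visit to $s$ before the return to $t$, the next transition leads to $t$ with probability $P'(s,t)$.
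By (F1), $\mathrm{Pred}(t)$ therefore outputs $s$ with probability $\pi(s)P'(s,t)/\pi(t)$.
The product of these probabilities along $\gamma$ telescopes.
\qed
\end{proof}

\subsection{Types in a Bottom Component}

Order $S$, and call the least state of each BSCC of $G$ its \emph{base}.
Fix a BSCC $K$ with base $r$, and let $\mu_r$ be the law of $\tau_0$ under $\Pr^P_r$.
An excursion $\xi=t_0\dots t_j$ from $r$ acts on $Q$ by
\[
\xi(q)=\delta(L(t_0),\delta(L(t_1),\dots\delta(L(t_{j-1}),q)\dots)).
\]
Let $R(q,q')$ be the probability that a random excursion maps $q$ to $q'$.

A sampler can perform one step of $R$ from $q$ as follows.
It sets $t:=r$ and repeats
\begin{equation}\label{eq:back}
t:=\mathrm{Pred}(t);\qquad q:=\delta(L(t),q)
\end{equation}
until $t=r$ again.
By Lemma~\ref{lem:pred}, it traverses each excursion $\xi$ backwards with probability $P(\xi)$.
This takes $O(|K|^2m)$ control states.

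The matrix $R$ may have several closed classes, and the acceptance condition selects one of them.

\begin{definition}
The \emph{backward product} $H_K$ has vertex set $K\times Q$.
For each edge $(s,t)$ inside $K$ and each $q\in Q$, it has an edge from $(t,q)$ to $(s,\delta(L(s),q))$, which \emph{carries} the transition $(\delta(L(s),q),L(s),q)$.
A BSCC of $H_K$ is \emph{accepting} if, for every $i$, one of its edges carries a transition of $F_i$.
\end{definition}

These components play the role of the locally positive components of~\cite{Source}.

\begin{lemma}\label{lem:class}
The graph $H_K$ has exactly one accepting BSCC $D$.
Put $C=\{q\mid(r,q)\in D\}$.
For every $P$ positive on $G$, the set $C$ is a closed communicating class of $R$, and $\mu_r$ is the stationary distribution of $R$ on $C$.
\end{lemma}
\begin{proof}
Let $0=T_0<T_1<\cdots$ be the times of the visits to $r$, and let $\xi_j$ be the excursion from $T_j$ to $T_{j+1}$.
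Then $\tau_{T_j}=\xi_j(\tau_{T_{j+1}})$, where $\tau_{T_{j+1}}$ has law $\mu_r$ and is independent of $\xi_j$.
Thus $\mu_r=\mu_rR$, and the support of $\mu_r$ is a union of closed communicating classes of $R$.
Since these classes are closed, almost surely all $\tau_{T_j}$ lie in the same one.
So, for one such class $C$, the event $\tau_0\in C$ agrees almost surely with the event that $\tau_{T_j}\in C$ for all large $j$.
This is a tail event of the independent excursions, and Kolmogorov's zero-one law gives $\mu_r(C)=1$.

Let $D$ be the set of vertices reachable in $H_K$ from $\{r\}\times C$.
Every vertex of $H_K$ can reach $\{r\}\times Q$, and $(r,q)$ reaches $(r,q')$ if and only if $q$ reaches $q'$ under $R$.
Hence $D$ is a BSCC that meets $\{r\}\times Q$ exactly in $\{r\}\times C$.
Almost surely, each $(s_j,\tau_j)$ lies in $D$, because it is reachable from $(r,\tau_{T_l})$ whenever $T_l\ge j$.
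The run $\tau_0\tau_1\dots$ is accepting, so $D$ is accepting.

It remains to prove uniqueness, which also shows that $C$ does not depend on $P$.
Let $D'$ be any accepting BSCC.
Consider the graph of triples $(s,q,q')$ with $(s,q)\in D$ and $(s,q')\in D'$, in which both pairs move along the same reversed edge of $K$.
It is nonempty, as $D$ and $D'$ both meet $\{r\}\times Q$.
From any triple, every path of either pair extends to a path of triples.
So a BSCC of this graph contains, for each $i$ and each of the two pairs, an edge on which that pair carries a transition of $F_i$.
Take a closed walk through all edges of this BSCC, starting at some $(s,q,q')$.
Read in reverse, it gives a nonempty word $y$ such that $y^\omega$ is accepted from both $q$ and $q'$.
Therefore $q=q'$, and $D=D'$.
\qed
\end{proof}

\begin{lemma}\label{lem:stationary}
There is a sampler with $O(|K|^2m^2\log m)$ control states that, for every $P$ positive on $G$, halts almost surely with an output of law $\mu_r$.
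\end{lemma}
\begin{proof}
Order $Q$, let $b$ be the least state of $C$, and put $x_a=\mu_r(a)/\mu_r(b)$ for $a\in Q$.
We first build a trial for $a$ that succeeds with probability $x_a/(1+x_a)$.
For $a\notin C$ it always fails, and for $a=b$ it is a fair coin.
Otherwise, choose one of $a$ and $b$ by a fair coin, and run $R$ from there until it is next in $\{a,b\}$.
If it has come back to its starting state, begin again with a new coin.
If not, the trial succeeds exactly when the state reached is $a$.
By Lemma~\ref{lem:class} and (F2), applied to $R$ on $C$, the success probability is
\[
\frac{h(b,a)}{h(a,b)+h(b,a)}=\frac{x_a}{1+x_a}.
\]

Now arrange $Q$ as the leaves of a balanced binary tree, whose nodes we view as intervals of $Q$, and descend from the root.
At an inner node $I$ with $\mu_r(I)>0$, perform one trial for each $a\in I$.
Repeat this round until exactly one trial succeeds, and move to the child containing the successful element.
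In a round, $a$ is the only success with probability
\[
x_a\prod_{a'\in I}(1+x_{a'})^{-1}.
\]
The product does not depend on $a$.
So the rounds end almost surely, and a child $J$ is chosen with probability $\mu_r(J)/\mu_r(I)$.
The leaf reached has law $\mu_r$.

The sampler stores the pair $(I,a)$ with $a\in I$, which has at most $m\lceil\log_2m\rceil$ values.
It records whether the round has had no success, one in the left child, one in the right child, or several.
A trial needs one more bit and the $O(|K|^2m)$ states for running $R$.
\qed
\end{proof}

\subsection{The Reduction}

\begin{theorem}\label{thm:main}
Given $G$, $L$, $\bar s$ and a fully partitioned automaton with $m\ge2$ states, one can construct in polynomial time a sampler with $O(|S|^2m^2\log m)$ control states with the following property.
For every $P$ positive on $G$, it halts almost surely and outputs each $q\in Q$ with probability $\Pr^P_{\bar s}(\tau_0=q)$.
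\end{theorem}
\begin{proof}
Define an auxiliary chain $P^\circ$ with one new state $\bot$.
It moves from $\bot$ to $\bar s$, from each base to $\bot$, and from every other state according to $P$.
Keep only the states reachable from $\bot$.
Every state of $G$ can reach a base, so $P^\circ$ is irreducible.
Let $\pi^\circ$ be its stationary distribution.
A step of $P^\circ$ needs at most one query.

The sampler has three phases.
\begin{enumerate}
\item Simulate $P$ from $\bar s$ until a base $r$ is reached.
\item Draw $q$ with law $\mu_r$, by Lemma~\ref{lem:stationary}.
\item Set $t:=r$ and repeat~\eqref{eq:back}, with $\mathrm{Pred}$ taken in $P^\circ$. As soon as $\mathrm{Pred}$ returns $\bot$, output the current $q$ without updating it.
\end{enumerate}
Each phase ends almost surely.
Let $\rho_r$ be the probability that the first phase ends in $r$, and suppose $\rho_r>0$.
An excursion of $P^\circ$ from $\bot$ visits $r$ once with probability $\rho_r$, and otherwise not at all.
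By (F1), $\rho_r=\pi^\circ(r)/\pi^\circ(\bot)$.

Let $\gamma$ be a path from $\bar s$ to $r$ that meets a base only at its last position.
By Lemma~\ref{lem:pred} for the path $\bot\gamma$, the third phase traverses $\gamma$ backwards with probability $P(\gamma)/\rho_r$.
So the probability that the sampler draws $q$ in the second phase and traverses $\gamma$ in the third is
\[
\rho_r\cdot\mu_r(q)\cdot P(\gamma)/\rho_r=P(\gamma)\,\mu_r(q).
\]
Let $T$ be the first time at which a trajectory visits a base.
By the strong Markov property, $P(\gamma)\mu_r(q)$ is also the probability that $s_0\dots s_T=\gamma$ and $\tau_T=q$.
The sampler computes its output from $(\gamma,q)$ just as~\eqref{eq:type} computes $\tau_0$ from $(s_0\dots s_T,\tau_T)$.
The two therefore have the same law.

The three phases need $O(|S|)$, $\sum_K O(|K|^2m^2\log m)$ and $O(|S|^2m)$ control states.
The construction only requires the BSCCs of $G$ and of the graphs $H_K$.
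\qed
\end{proof}

\begin{example}
Let $S=\Sigma=\{a,b,c\}$, where each state is its own label, $c$ is absorbing, and $a$ and $b$ have edges to all states.
As in~\cite{BKKMW}, consider the property that $a$ occurs $d$ steps before the first $c$.
A deterministic automaton for it needs $2^d$ states.
A fully partitioned automaton needs only $d+3$ types: the first $c$ is at distance $0,\dots,d-1$, the property holds, it fails with the first $c$ at distance at least $d$, or no $c$ occurs.
The sampler reaches the base $c$, where $C$ contains only the type ``distance $0$''.
It then walks backwards, counts $d$ steps and records the letter it finds.
The path traversed backwards is a fresh one, so nothing about the forward path has to be stored.
\end{example}

We apply the theorem to $\aut_\phi$, replace the outputs in $Q_0$ by $1$, and replace the others by $0$.

\begin{corollary}\label{cor:ltl}
Given a PMC $\mc$ and an LTL formula $\phi$ with $k\ge1$ temporal subformulas, one can construct a PMC $\mc'$ with the same parameters, $O(k4^k|S|^2)$ states and a target state, in time polynomial in $|\mc|$, $|\phi|$ and $2^k$.
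At every graph-preserving evaluation, the probability of $\phi$ in $\mc$ equals the probability of reaching the target in $\mc'$.
\end{corollary}

A control state here has $O(k+\log|S|)$ bits.
Its behaviour is determined by $\delta$ and by reachability in $G$ and the graphs $H_K$.
Thus the sampler also has a succinct description, computable in time polynomial in $|\mc|$ and $|\phi|$.

\begin{remark}
Since the whole solution function is preserved on graph-preserving evaluations, so are its optima, derivatives and satisfying regions.
If the entries of $\mc$ are multilinear, so are those of $\mc'$, which is what parameter lifting~\cite{Lifting} requires.
\end{remark}

\subsection{Deterministic Automata and Vanishing Transitions}

On a strongly connected graph, one trajectory can answer all queries.
The \emph{value} of a deterministic finite automaton (DFA) over $S$ is the probability that it accepts some prefix of the trajectory.

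\begin{corollary}\label{cor:dfa}
Let $G$ be strongly connected.
For every LTL formula $\phi$ with $k\ge1$ temporal subformulas, there is a DFA over $S$ with $O(k4^k|S|^2)$ states whose value is $\Pr^P_{\bar s}(\phi)$ for all $P$ positive on $G$.
\end{corollary}
\begin{proof}
If $G$ is a cycle, there is only one trajectory, and one state suffices.
Otherwise some state $s$ has successors $t\ne t'$.
Replace each coin of the sampler by von Neumann's procedure~\cite{vN}: query $s$ twice, treat $(t,t')$ as heads and $(t',t)$ as tails, and repeat on any other result.
The DFA answers a query $z$ by waiting for the next occurrence of $s(z)$ and reading the letter after it.
Each wait ends almost surely, and by the strong Markov property the answer has law $P(s(z),\cdot)$ given the past.
The DFA accepts when the sampler outputs $1$.
Each control state gives rise to a constant number of DFA states.
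\qed
\end{proof}

Samplers with a reachability objective cannot handle evaluations that delete transitions.
Suppose that an $a$-state loops with probability $x$ and otherwise moves to a state without $a$.
Then $\square a$ has probability $0$ for $x<1$ and probability $1$ for $x=1$.
The value of a sampler is a supremum of nonnegative polynomials in $x$, so if it vanishes on $[0,1)$, it also vanishes at $1$.
A B\"uchi objective removes this obstacle.

\begin{theorem}\label{thm:all}
Given $S$, $L$, $\bar s$ and a fully partitioned automaton $\aut$, one can construct in polynomial time a B\"uchi sampler whose value is $\Pr^P_{\bar s}(\lang(\aut))$ for every stochastic matrix $P$ on $S$.
For $\aut=\aut_\phi$, it has $(2^k|S|)^{O(1)}$ control states, and a succinct description of it can be computed from $S$, $L$, $\bar s$ and $\phi$ in polynomial time.
\end{theorem}

The sampler has too few states to store the support of $P$.
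It stores only the size of the support, which is enough to certify that an edge is absent.
The proof is in Appendix~\ref{app:all}.

\section{From Succinct Reachability to LTL}\label{sec:converse}

We now invert the reduction.
The translation passes through an algebraic description of solution functions.

\begin{definition}
A \emph{succinct positive fraction} is a pair $A_0,A_1$ of polynomials in variables $(X_e)_{e\in E}$, not both zero, with a succinct description of the following kind.
All exponents are below $2^n$, all coefficients are natural numbers below $2^{2^n}$, and the machine computes from $(b,\alpha,i)$ the $i$-th bit of the coefficient of $X^\alpha$ in $A_b$.
Its \emph{value} at a matrix $P$ positive on $G$ is $A_1(P)/(A_0(P)+A_1(P))$.
\end{definition}

\begin{theorem}\label{thm:equiv}
Let $G$ be strongly connected and not a cycle, and let $L$ be injective.
The following objects define the same class of functions on the matrices positive on $G$:
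\begin{enumerate}
\item LTL formulas, through their probabilities;
\item succinct samplers;
\item succinct DFAs over $S$, whose states are $n$-bit strings and whose machine computes the initial state, transitions and acceptance;
\item succinct positive fractions.
\end{enumerate}
With $G$, $L$ and $\bar s$ as part of the input, each can be translated into each other in polynomial time.
\end{theorem}

An LTL formula has no evident way of following an unbounded run of a sampler.
The first lemma replaces this run by an experiment of fixed length, using the directed matrix-tree theorem~\cite{Tutte}.
The second lemma expresses the experiment in LTL.

\begin{lemma}\label{lem:fraction}
For any graph $G$, a succinct sampler can be translated in polynomial time into a succinct positive fraction with the same value at all $P$ positive on $G$.
\end{lemma}
\begin{proof}
Give each coin state two arcs of weight $1$.
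Give each query state $z$ an arc of weight $X_{(s(z),t)}$ to $z\cdot t$ for every edge $(s(z),t)\in E$.
Make all control states that cannot reach output $1$ halt with output $0$.
This preserves the value, and the sampler now halts almost surely.
By adding a first coin, we may assume that the initial control state $z_0$ is not halting.

Let $Z$ be the set of non-halting control states.
For $z\ne z'$ in $Z$, let $\Lambda(z,z')$ be minus the total weight of the arcs from $z$ to $z'$.
Let $\Lambda(z,z)$ be the total weight of the arcs leaving $z$, other than loops.
Let $v_b(z)$ be the total weight of the arcs from $z$ to halting states with output $b$.
At $X=P$, the matrix $\Lambda$ is invertible, and $\Lambda^{-1}v_b$ is the vector of probabilities of output $b$.
Define $A_b$ as the determinant of $\Lambda$ with column $z_0$ replaced by $v_b$.
By Cramer's rule, output $b$ has probability $A_b(P)/\det\Lambda(P)$.
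The two probabilities sum to $1$, so the value is $A_1(P)/(A_0(P)+A_1(P))$.

Expand $A_b$ by linearity in each row.
There is one term for each choice of an outgoing arc at every $z\in Z$.
It is the product of the chosen weights times the corresponding determinant for the deterministic system formed by these arcs with weight $1$.
If the arcs contain a cycle, the rows on the cycle sum to zero, so this determinant is $0$.
Otherwise the matrix $\Lambda$ of the deterministic system is triangular with unit diagonal in a suitable order.
By Cramer's rule, the determinant is then $1$ if the arcs lead from $z_0$ to output $b$, and $0$ if not.

Thus the coefficients of $A_b$ are natural numbers.
If $|Z|\le2^n$, all exponents are at most $2^n$, and all coefficients are below $2^\ell$ for $\ell=(|S|+1)2^n$.
Number the edges $e_0,e_1,\dots$ and substitute
\[
X_{e_j}:=2^{\ell(2^n+1)^j}.
\]
The coefficients then occupy disjoint fields of $\ell$ bits in an integer determinant.
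We index its matrix by all control states, padding with an identity block.
This matrix has exponential length and its bits are computable in polynomial space.
Hence so are the bits of the determinant.
\qed
\end{proof}

\begin{lemma}\label{lem:formula}
Under the assumptions of Theorem~\ref{thm:equiv}, a succinct positive fraction can be translated in polynomial time into an LTL formula whose probability equals its value at all $P$ positive on $G$.
\end{lemma}
\begin{proof}
We define $0$-blocks and $1$-blocks, which are pieces of a trajectory with probabilities proportional to $A_0(P)$ and $A_1(P)$.
The formula will say that the first block is a $1$-block.

\smallskip\noindent\emph{Words.}
Let $\Gamma=E\cup\{0,1\}$.
A letter $e\in E$ has weight $P(e)$, the letters $0$ and $1$ have weight $1$, and the weight of a word is the product over its letters.
Consider a deterministic machine that consumes one letter of $\Gamma$ in each step.
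During internal computation it requires the letter $0$.
It works as follows.
\begin{enumerate}
\item It reads a bit $b$ and an exponent vector $\alpha$, with $n$ bits per exponent.
\item For each $e\in E$ in turn, it reads $\alpha_e$ copies of $e$.
\item It reads a number $y$ of $2^n$ bits, and checks that $y$ is smaller than the coefficient of $X^\alpha$ in $A_b$. For this it computes and compares one bit at a time.
\item It idles until exactly $\theta$ steps have passed, where $\theta$ is a fixed exponential bound on the duration of the first three stages.
\end{enumerate}
An unexpected letter or a failed check causes rejection.
A configuration has polynomially many bits and includes a step counter.
Let $W_b\subseteq\Gamma^\theta$ be the set of words accepted with bit $b$.
For each $\alpha$, the number of such words is the coefficient of $X^\alpha$ in $A_b$, and each has weight $\prod_eP(e)^{\alpha_e}$.
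So $W_b$ has total weight $A_b(P)$.

One step of the machine is computed by a Boolean circuit of polynomial size.
A \emph{record} is a bit string of a fixed polynomial length $p$.
It lists a letter, a configuration, and the correct values of all gates, among them the next configuration.
Being a record is expressed by a propositional formula of polynomial size.
Each pair of a letter and a configuration has exactly one record.

\smallskip\noindent\emph{Frames.}
Put $r=\bar s$, and fix for each $s\in S$ a shortest path $\gamma_s$ from $r$ to $s$.
Some state has two outgoing edges.
Completing them with shortest paths from and to $r$ gives two different excursions $u$ and $v$ of length at most $2|S|$.
Encode the bit $0$ as the pair of excursions $\langle0\rangle=uv$, and the bit $1$ as $\langle1\rangle=vu$.
With $g=|S|+2$, a \emph{frame} for a record $x_1\dots x_p$ is a sequence of excursions
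\[
u^g\;v\;\langle x_1\rangle\cdots\langle x_p\rangle\;(\eta_s)_{s\in S}\;v .
\]
Here $\eta_s$ is any excursion that begins with $\gamma_s$.
If the letter of the record is an edge $(s,t)$, then this particular $\eta_s$ must begin with $\gamma_st$.

Every frame has $f=g+2p+|S|+2$ excursions.
The probability that $f$ given consecutive excursions form a frame for a given record is $\kappa$ times the weight of its letter, where
\[
\kappa=P(u)^{g+p}\,P(v)^{p+2}\prod_{s\in S}P(\gamma_s)>0
\]
does not depend on the record.

Two frames that share an excursion start at the same place.
Indeed, suppose that one starts strictly inside the other.
The earlier frame ends with $v$, so the initial $u^g$ of the later frame lies within it.
But apart from its own initial $u^g$, which is followed by $v$, a frame has no run of more than $|S|+1$ copies of $u$.

\smallskip\noindent\emph{Blocks.}
A \emph{$b$-block} consists of $\theta$ consecutive frames whose records form the computation on a word of $W_b$.
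The excursions determine this word.
So a $b$-block starts at a given excursion with probability $\kappa^\theta A_b(P)$.

Two blocks that share an excursion also start at the same place.
The first frame of the later block must coincide with a frame of the earlier one, and only a first frame has step counter $0$.

Let $c_j$ be the probability that no block is contained in the first $j$ excursions.
As blocks do not overlap, a block that starts right after these excursions is the first one exactly when they contain no block.
By independence, the first block is a $b$-block with probability
\[
\Big(\sum_{j\ge0}c_j\Big)\,\kappa^\theta A_b(P).
\]
Since $A_0(P)+A_1(P)>0$, some block occurs almost surely.
The two probabilities therefore sum to $1$, and the one for $b=1$ is the value of the fraction.

\smallskip\noindent\emph{The formula.}
As $L$ is injective, states can be used as propositions.
For a path $\gamma=t_0\dots t_j$ and a formula $\psi$, put
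\[
[\gamma]=\bigwedge_{i\le j}\X^it_i,\qquad \Nx\psi=\X\big(\neg r\Un(r\wedge\psi)\big).
\]
At the start of an excursion, $\Nx^j\psi$ says that $\psi$ holds $j$ excursions later.
Its length is polynomial in $j$ and $|\psi|$.
At the start of a frame, the bit $x_i$ is the truth value of $\Nx^{g+2i-1}[v]$.
Hence there are formulas of polynomial length with the following meanings.
\begin{itemize}
\item $\mathit{frame}$: the current state is $r$, and a frame starts here.
\item $\mathit{init}$: the record starts from the initial configuration.
\item $\mathit{final}_b$: its next configuration has counter $\theta$ and accepts with bit $b$.
\item $\mathit{link}$: its next configuration has counter below $\theta$, $\Nx^f\mathit{frame}$ holds, and the record of that frame starts from this next configuration.
\end{itemize}
The last condition is a conjunction of one equivalence per configuration bit.
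Define
\begin{align*}
\beta_b&=\mathit{frame}\wedge\mathit{init}\wedge\big((\mathit{frame}\to\mathit{link})\Un(\mathit{frame}\wedge\mathit{final}_b)\big),\\
\phi&=(\neg\beta_0)\Un\beta_1 .
\end{align*}
Frames do not overlap.
So, after a position satisfying $\mathit{frame}\wedge\mathit{link}$, the next position satisfying $\mathit{frame}$ is exactly $f$ excursions later.
It follows that, on trajectories that visit $r$ infinitely often, $\beta_b$ holds exactly where a $b$-block starts.
On these trajectories, which have probability $1$, $\phi$ says that the first block is a $1$-block.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:equiv}]
Corollary~\ref{cor:ltl} and the observation after it translate formulas into succinct samplers.
Lemmas~\ref{lem:fraction} and~\ref{lem:formula} lead from samplers through fractions back to formulas.
The construction in Corollary~\ref{cor:dfa} applies to any sampler and preserves succinctness.
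Conversely, a sampler simulates a DFA by storing its state and the current state of the chain.
\qed
\end{proof}

Thus, on these chains, any probability that can be sampled in polynomial space is the probability of a short LTL formula.
We give two instances.

\begin{corollary}\label{cor:nba}
Under the assumptions of Theorem~\ref{thm:equiv}, one can compute in polynomial time an LTL formula whose probability, at every $P$ positive on $G$, equals
\begin{enumerate}
\item $\Pr^P_{\bar s}(\lang(\mathcal B))$, for a given nondeterministic B\"uchi automaton $\mathcal B$; or
\item $\Pr^P_{\bar s}(\psi\mid\chi)$, for given LTL formulas $\psi$ and $\chi$, where $\chi$ has positive probability.
\end{enumerate}
\end{corollary}
\begin{proof}
It suffices to give succinct samplers.
Safra's deterministic Rabin automaton for $\mathcal B$ has states of polynomial length, and its transitions and acceptance sets can be evaluated in polynomial time~\cite{Safra}.
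The first sampler runs the product of the chain with this automaton until it enters a BSCC, and outputs whether that BSCC is accepting.
Both tests need polynomial space.
The second sampler uses Theorem~\ref{thm:main} for a tableau that contains both $\X\psi$ and $\X\chi$.
It draws types until one contains $\X\chi$, and outputs whether this type contains $\X\psi$.
\qed
\end{proof}

In an arbitrary PMC $\mc$, a trajectory may not supply enough samples for a block.
We therefore use an auxiliary PMC $\mc^\sharp$ with the same parameters.
It has an initial state $r$, a further new state $r'$, and states $s$ and $s'$ for each $s\in S$, all with distinct labels.
From $r$ it moves uniformly to a state of $S\cup\{r,r'\}$.
From $s$ it moves to $t'$ with probability $\mathbf P(s,t)$, and from each primed state it returns to $r$.

\begin{theorem}\label{thm:general}
Given any PMC $\mc$ and a succinct B\"uchi sampler over its states, one can compute in polynomial time an LTL formula whose probability in $\mc^\sharp$ equals the value of the sampler at every well-defined evaluation.
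\end{theorem}

The proof is in Appendix~\ref{app:general}.
Together with Theorem~\ref{thm:all}, it shows that PMCs with LTL formulas and PMCs with succinct B\"uchi samplers describe the same solution functions on all well-defined evaluations, with polynomial-time translations in both directions.

\section{Lower Bounds}

The exponential dependence on the formula is necessary, even for a fixed chain.

\begin{proposition}
There is a two-state PMC such that, for each $k\ge4$, some LTL formula with $k$ temporal subformulas and length polynomial in $k$ has the following property.
Every sampler with the same value at all graph-preserving evaluations has at least $2^{k-1}$ control states.
\end{proposition}
\begin{proof}
Both states move to the state labelled $a$ with probability $x$, and to the other state with probability $1-x$.
Put $d=k-1$.
A linear feedback shift register of maximal period produces a binary word $y$ of length $2^d+d-2$ that contains each nonzero word of length $d$ exactly once.
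Choose $y$ to begin with the label of the initial state.
The words with prefix $y$ are defined by $\mathit{first}\wedge(\mathit{feedback}\Un\mathit{last})$.
Here $\mathit{first}$ and $\mathit{last}$ describe the first and last $d$ letters of $y$, and $\mathit{feedback}$ is the parity condition of the register.
All three are Boolean combinations of $a,\X a,\dots,\X^da$ of polynomial length.
The probability of this formula is a polynomial in $x$ of degree $2^d+d-3\ge2^d$.
By Cramer's rule, the value of a sampler with $N$ control states is a quotient of polynomials of degree at most $N$.
Hence $N\ge2^d$.
\qed
\end{proof}

On general chains, it is essential that the sampler can query states again.
In particular, Corollary~\ref{cor:dfa} needs strong connectivity.

\begin{proposition}
For each $k\ge2$, there are a PMC with $O(2^k)$ states and an LTL formula with $k$ temporal subformulas and length $O(k)$ with the following property.
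Every deterministic $\omega$-automaton over $S$ with the same probability at all graph-preserving evaluations has at least $2^{2^{k-1}}$ states.
\end{proposition}
\begin{proof}
Put $d=k-1$.
From its initial state the chain passes through layers $i=0,\dots,2^d-1$.
In layer $i$ it visits, with probability $x_i$, a state labelled with $\mathit{on}$ and the binary code of $i$ in propositions $a_1,\dots,a_d$.
Otherwise it visits an unlabelled state.
Finally, with probability $y_j$, it enters an absorbing state labelled with $\mathit{end}$ and the code of $j$, where $0\le j<2^d$.
A trajectory is thus a pair $(I,j)$, where $I$ is the set of layers that were on.
The formula
\[
\lozenge\Big(\mathit{on}\wedge\bigwedge_{l=1}^d\big(a_l\leftrightarrow\lozenge(\mathit{end}\wedge a_l)\big)\Big)
\]
says that $j\in I$.
The trajectory probabilities $y_j\prod_{i\in I}x_i\prod_{i\notin I}(1-x_i)$ are linearly independent functions of the evaluation.
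So the automaton must accept exactly the trajectories with $j\in I$.
Different sets $I$ must then lead to different states after the last layer.
\qed
\end{proof}

For these instances, Corollary~\ref{cor:ltl} gives a PMC with $2^{O(k)}$ states.

\section{Conclusion}

We have reduced LTL on parametric Markov chains to reachability at singly exponential cost, preserving the solution function on graph-preserving evaluations.
A B\"uchi objective extends the reduction to all well-defined evaluations.
The converse translations show that LTL solution functions are exactly those of succinct samplers, on the same chain under the assumptions of Theorem~\ref{thm:equiv} and through an auxiliary chain in general.

Our bounds concern the number of states.
The samplers may take very long to halt, and we have not evaluated the reduction experimentally.
We leave open the gap between $2^{k-1}$ and $O(k4^k)$, and whether Theorem~\ref{thm:main} has a polynomial analogue for all unambiguous B\"uchi automata.

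\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\begin{proof}
We use a census argument in the style of~\cite{Kadin}.
Let $U\subseteq S\times S$ be the support of $P$.
Let $\smp_U$ be the sampler of Theorem~\ref{thm:main} for the graph $(S,U)$, with output $1$ for the types in $Q_0$ and output $0$ otherwise.
We simulate $\smp_U$ without knowing $U$.
Restrict the alphabet of $\aut$ to $L(S)$, and let $N$ be the total length of $U$, $L$, $\bar s$ and $\aut$, written as tables.

\smallskip\noindent\emph{Computing a step from $U$.}
A control state of $\smp_U$ consists of a program location and a constant number of elements of $S\cup\{\bot\}\cup Q$.
It thus has $O(\log N)$ bits, in a format independent of $U$.
The program depends on $U$ only through the bases and their sets $C$.
These can be computed in logarithmic space from the answers to reachability questions in $(S,U)$ and its backward products.
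Each answer can be guessed and verified in nondeterministic logarithmic space~\cite{Imm,Sze}.
So there is a nondeterministic logarithmic-space machine that, given the tables, computes the kind, output, queried state or requested successor of a control state.
Each of its branches halts, either with the correct result or with failure, and at least one branch does not fail.

\smallskip\noindent\emph{Reading $U$.}
A \emph{sweep} goes through all pairs $(s,t)\in S\times S$.
For each pair it queries $s$, and it \emph{sees} the pair if the answer is $t$.
It keeps a count of the pairs seen.
A sweep sees only pairs of $U$, and with positive probability it sees all of them.

Given a number $c$, the test for $e\in U$ repeats sweeps until one sees exactly $c$ pairs, and reports whether that sweep saw $e$.
If $c=|U|$, the test ends almost surely and is correct.

\smallskip\noindent\emph{The sampler.}
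The sampler stores a number $c\le|S|^2$, initially $0$, and alternates single steps of two processes.

The \emph{worker} simulates $\smp_U$ with the machine above.
It resolves nondeterminism by coins, restarts the machine on failure, and reads the bits of $U$ by the test for the current $c$.
The other tables are built into the sampler.
The coins and queries of $\smp_U$ itself are drawn afresh.
The worker idles once $\smp_U$ has halted.
It also idles if wrong answers would make it exceed its space bound or produce an invalid control state.

The \emph{monitor} performs sweeps forever.
Whenever one sees more than $c$ pairs, the monitor sets $c$ to their number and resets the worker.
A control state is accepting if the worker has finished with output $1$.

The number $c$ never decreases and never exceeds $|U|$, and almost surely it reaches $|U|$.
The time at which it does so is a stopping time, and at this time the worker is reset for the last time.
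From then on, the worker simulates $\smp_U$ correctly with fresh randomness.
It therefore finishes almost surely, with output $1$ with probability $\Pr^P_{\bar s}(\lang(\aut))$.
Accepting states are visited infinitely often exactly in this case.

The two processes together use $O(\log N)$ bits, so the sampler has $N^{O(1)}$ control states and can be constructed in polynomial time.
For $\aut_\phi$ we have $N=(2^k|S|)^{O(1)}$, and each bit of the built-in tables is computable in polynomial time from $L$ and $\phi$.
This gives the succinct description.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
Let $U\subseteq S\times S$ be a possible support, that is, a relation in which every state has a successor.
It determines a graph on the control states of the B\"uchi sampler.
Make the control states in each BSCC of this graph halting, with output $1$ exactly if that BSCC contains an accepting state.
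This preserves the value at every matrix with support $U$.
Lemma~\ref{lem:fraction} gives polynomials $A^U_0,A^U_1$ for the resulting sampler.
Their coefficient bits are computable in polynomial space with $U$ as an additional input.

We now repeat the proof of Lemma~\ref{lem:formula} on $\mc^\sharp$, with three changes.
\begin{enumerate}
\item
The alphabet is $\Gamma=(S\times S)\cup\{0,1\}$.
The machine first reads a possible support $U$ as $|S|^2$ bits, keeps it in its configuration, and then works with $A^U_b$.
The bound $\theta$ is the same for all $U$.
\item
We take $u=rr$ and $v=rr'r$.
A frame has one excursion $\eta_s$ for each state $s$ of $\mc$, with $\gamma_s=rs$.
For the letter $(s,t)$, the excursion $\eta_s$ must begin with $rst'$.
The factor $\kappa$ is then a positive constant.
\item
The formula $\mathit{final}_b$ also requires, for every pair $(s,t)$, that the stored bit of $U$ for this pair is equivalent to $\lozenge(s\wedge\X t')$.
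\end{enumerate}
Fix a well-defined evaluation, with matrix $P$ on $S$ and support $U_0$.
Almost surely, a trajectory of $\mc^\sharp$ visits $r$ infinitely often, takes the transition from $s$ to $t'$ infinitely often for each $(s,t)\in U_0$, and never takes it for any other pair.
On these trajectories, $\beta_b$ holds exactly at the start of a $b$-block that stores $U_0$.
Such a block starts at a given excursion with probability $\kappa^\theta A^{U_0}_b(P)$.
Blocks still do not overlap, so $(\neg\beta_0)\Un\beta_1$ has probability
\[
\frac{A^{U_0}_1(P)}{A^{U_0}_0(P)+A^{U_0}_1(P)},
\]
which is the value of the B\"uchi sampler at $P$.
\qed
\end{proof}

\end{document}
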